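# The Price of Convexity in Prediction-Powered Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** For generalized linear models (GLMs), PPI++ turns accurate predictions into a convex objective with a low-variance score. We show that, in high dimensions, no construction achieves this for any other single-index loss with finitely many labels. The main result is an exact efficiency bound for the class of all convex objectives. It vanishes with the prediction error if and only if the loss is a GLM loss. We then consider methods that keep every loss convex by using nonnegative weights, such as imputation, reweighting, and Bayesian posterior means. Over all bounded estimands they gain nothing from accurate predictions in the worst case, unless the error rate is already of order $n^{-1/2}$. The power-tuning path of PPI++ is the optimal trade-off between negative weight and error. For Gaussian least squares we compute the exact price of nonnegative weights at every aspect ratio, and find a phase transition at $d=n/2$.

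## 1 Introduction

Machine-learning predictions help a statistician only if correcting their errors leaves a problem that can be solved. Prediction-powered inference (PPI) [2] corrects by subtraction. It evaluates a loss on imputed data and then subtracts the imputation bias, measured on $n$ labeled points. Some observations thereby receive negative weight, and a convex loss can produce a nonconvex objective.

Angelopoulos, Duchi, and Zrnic [3] observed that for GLMs the negative curvature cancels, provided their tuning parameter $\lambda$ lies in $[0,1]$. Their method, PPI++, is therefore both tractable and powerful for these models. For other losses their consistency result assumes that the objective is convex. This leaves two questions.

- **(Q1)** For a loss that is not a GLM loss, does some other convex objective retain the gain from the predictions?
- **(Q2)** Can negative weights be avoided altogether, so that one weighted dataset serves every analysis and keeps every convex loss convex?

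We answer both questions in the negative, with exact constants.

**Convex objectives.** We derive the efficiency bound for estimating the score $\nabla L(\theta)$ of a loss $\ell(\theta^\top x,y)$ by the gradient of a convex function, when the dimension $d$ is much larger than $n$ (Theorem 1). The function may be biased, need not be a sum over observations, and may use unlimited unlabeled data and computation. Even so, it cannot improve on an objective in which *each labeled term is convex by itself*.

Consequently, if the predictions are wrong with probability $\delta$, the nonconvex PPI score has variance $O(\delta/n)$ per coordinate, while every convex objective has variance of order $1/n$, however small $\delta$ is. GLMs are the only exception. The gap is already present when $d$ is a constant multiple of $n$ (Corollary 1).

**Nonnegative weights.** We prove a finite-sample inequality between the error of an estimated distribution and its negative mass (Theorem 2). PPI++ attains it asymptotically at every $\lambda\in[0,1]$. For the family of all least-squares problems with Gaussian data, we find the exact fraction of the classical variance that nonnegative weights must retain (Theorem 3). The fraction is zero for $d/n\le 1/2$, positive beyond that, and at least $1-(n/d)^2$ when $d>n$.

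These are variance bounds, not statements of computational hardness. For one estimand in fixed dimension, convexity costs nothing asymptotically, because the correction can be linearized at a consistent pilot estimate [10]. The price arises when no such pilot is available, or when one objective or dataset must serve many analyses.

## 2 Preliminaries

We observe $n$ independent copies of $(X,F,Y)$, where $Y$ is a label and $F$ is a prediction. The prediction may equal $f(X)$ or may use additional features. We write $\mathbb E_n$ for the labeled average. The law of $(X,F)$ is known, which corresponds to an infinite unlabeled sample. Procedures may be randomized, so our lower bounds also cover every finite unlabeled sample.

Sections 3 and 4 concern $L_P(\theta)=\mathbb E_P[\ell(\theta^\top X,Y)]$ as $n,d\to\infty$, under the following conditions.

- **(A1)** $Y$ and $F$ take values in fixed finite sets. The law of $F$ is fixed and has full support. Its dependence on $X$ is arbitrary.
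- **(A2)** The coordinates of $X\in\mathbb R^d$ are independent, with mean zero, variance one, and sub-Gaussian norm at most $K$.
- **(A3)** $\ell(t,y)$ is convex in $t$, and its right derivative satisfies $|\ell'(t,y)|\le K(1+|t|)$.

The loss need not be smooth. We write $\nabla L_P(\theta)=\mathbb E_P[X\ell'(\theta^\top X,Y)]$.

We evaluate procedures at a random parameter $\theta\sim\mathsf N(0,I_d/d)$. Other radii follow by rescaling the loss. Fix label probabilities $\pi(y\mid t,f)>0$ such that $\zeta=\partial_t\log\pi$ is bounded and continuous. Let $P_\theta$ be the law under which $Y\mid X,F\sim\pi(\cdot\mid\theta^\top X,F)$. Let $\mathcal N_r(\theta)$ contain the laws with the given $(X,F)$-marginal whose conditional label probabilities are within a factor $1\pm r$ of these.

If $\pi$ does not depend on $t$, there is a single reference law, and we are asking for accuracy at a typical $\theta$. If it does depend on $t$, then $\theta$ can be the true parameter, as in Example 3.

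**Definition 1.** A score estimator is a data-dependent map $\hat S:\mathbb R^d\to\mathbb R^d$, jointly measurable in $\theta$ and the data. It may depend on $\ell$, $\pi$, and the law of $(X,F)$. It is *asymptotically unbiased* if, for some $r>0$,
$$
b_n^2:=\mathbb E_\theta\sup_{P\in\mathcal N_r(\theta)}\|\mathbb E_P\hat S(\theta)-\nabla L_P(\theta)\|^2\to0 .
$$
Its *risk* is
$$
\mathcal R(\hat S)=\lim_{r\downarrow0}\liminf_{n}\ \mathbb E_\theta\sup_{P\in\mathcal N_r(\theta)}\frac nd\,\mathbb E_P\|\hat S(\theta)-\nabla L_P(\theta)\|^2 .
$$
It is *monotone* if $\langle\hat S(\theta)-\hat S(\theta'),\theta-\theta'\rangle\ge0$ for all $\theta,\theta'$.

Expectations of suprema are outer expectations. The bias condition asks only that the bias vanish in every direction, at any rate. The risk is the rescaled mean squared error of an average coordinate of the score, which is the middle factor in a sandwich variance. Any subgradient of a convex objective $\hat L:\mathbb R^d\to\mathbb R$ is monotone.

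The limits below involve a triple $(Z,F,Y)$ in which $Z\sim\mathsf N(0,1)$ is independent of $F$ and $Y\sim\pi(\cdot\mid Z,F)$.

### 2.1 Convex objectives: overview

Any control variate $g(t,f)$ of at most linear growth gives an unbiased score
$$
\hat S_g(\theta)=\mathbb E_n\big[X\{\ell'(\theta^\top X,Y)-g(\theta^\top X,F)\}\big]+\mathbb E\big[Xg(\theta^\top X,F)\big],
\tag{1}
$$
whose risk is $V(g)=\mathbb E[(\ell'(Z,Y)-g(Z,F))^2]$. Classical inference takes $g=0$, and PPI++ takes $g=\lambda\ell'(t,f)$.

The intuition for our bound is as follows. When $d\gg n$, the labeled covariates are nearly orthogonal. In the direction of $X_i$, observation $i$ contributes curvature of order $d/n$, while the other terms contribute curvature of order one. Nothing can offset a nonconvex labeled term. The proof shows that this obstruction applies to all monotone estimators, whether or not they have the form (1).

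### 2.2 Nonnegative weights: overview

Suppose a dataset puts weight on imputed points. Some of that weight lies on wrong labels, in places that the labeled sample does not reveal. An estimand that detects those mistakes is then biased, and only negative weight can cancel the bias. A nonnegative dataset must therefore retreat to the labeled points, where it has the classical variance.

### 2.3 Related work

Our starting point is the convexity calculation for GLMs in [3]. Scores of the form (1), and the unconstrained efficiency bound, come from the missing-data literature [17]. See [11, 18] for recent treatments in PPI. Ji, Lei, and Zrnic [10] obtain an efficient convex objective in fixed dimension through a linear correction, and Algorithm 1 uses a correction of that kind. The finite-sample limits in [13, 14] arise from having to learn the control variate. Ours persist when the best control variate is known.

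Closest in spirit to Theorem 1 is the work of Feng, Kao, Xu, and Samworth [7]. They find the best convex loss for linear regression by projecting a score onto monotone functions. Celentano and Montanari [5] bound the performance of convex penalties. Both works optimize within a prescribed form of objective, whereas we derive the form. Our proof uses the integration by parts behind the van Trees inequality [8].

Unbiased corrections are known to destroy monotonicity of distribution functions [15] and convexity of least squares [12], and projections have been used to restore convexity [6]. Jacob and Thiery [9] study when nonnegative unbiased estimators exist. Abowd et al. [1] prove a polylogarithmic price for nonnegativity in private data release, which is the closest precedent we know for Theorems 2 and 3. The proof of Theorem 2 uses randomly labeled cells, following Robins and Ritov [16]. Unlike their argument against Bayesian procedures, it allows priors that depend on the design.

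## 3 Convex objectives with accurate predictions

The effect is easiest to see when $\pi$ does not depend on $t$. The second derivatives $\ell''(\cdot,y)$ are nonnegative measures. Let $\psi$ be a convex function whose second derivative is the largest measure below all of them:
$$
\psi''=\min_y\ell''(\cdot,y),\qquad \ell_0(t,y)=\ell(t,y)-\psi(t).
$$
Thus $\psi$ carries the curvature shared by all labels, and $\ell_0$ is still convex. Define
$$
\beta(y)=\mathbb E[\ell_0'(Z,y)],\qquad V_{\rm floor}=\sum_y\mathbb P(Y=y)\operatorname{Var}(\ell_0'(Z,y)).
$$
The quantity $V_{\rm floor}$ does not depend on the quality of the predictions.

> **Algorithm 1: A convex prediction-powered objective**
>
> **Input:** labeled data, the law of $(X,F)$, a loss $\ell$, and a function $b(f)$.
>
> 1. Split $\ell=\psi+\ell_0$ as above.
> 2. Compute $\hat\mu=\mathbb E[Xb(F)]-\mathbb E_n[Xb(F)]$.
>
> **Output:** $\hat L(\theta)=\mathbb E[\psi(\theta^\top X)]+\mathbb E_n[\ell_0(\theta^\top X,Y)]+\hat\mu^\top\theta$.

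For every $b$, this objective is convex and exactly unbiased for $L_P$. The next result, a consequence of Theorem 1 below and its proof, shows that no convex objective does better.

**Corollary 1.** *Assume (A1)–(A3), let $\pi$ not depend on $t$, and put*
$$
V=V_{\rm floor}+\mathbb E[\operatorname{Var}(\beta(Y)\mid F)].
$$

1. *If $d/n\to\infty$, the least risk of an asymptotically unbiased monotone score is $V$. Algorithm 1 attains it with $b(f)=\mathbb E[\beta(Y)\mid F=f]$.*
2. *If $\limsup n/d\le\eta\le1$, every such score satisfies $\sqrt{\mathcal R(\hat S)}\ge\sqrt V-C\sqrt\eta$, where $C$ depends only on $K$.*
3. *$V_{\rm floor}=0$ if and only if $\ell(t,y)=\psi(t)-T(y)t+c(y)$ for some functions $T$ and $c$.*

Suppose $F$ takes values in the label set and $\delta=\mathbb P(Y\ne F)$. The PPI score has risk at most $C\delta$. Outside GLMs, the ratio of the best convex risk to the PPI risk is therefore of order at least $1/\delta$, as long as the label frequencies stay bounded away from zero. The choice $b=\beta$ needs no knowledge of $\pi$ and has risk $V_{\rm floor}+O(\delta)$.

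**Example 1 (Support vector machines).** Take $\ell(t,y)=(1-yt)_+$ with $y=\pm1$. The two kinks lie at different points, so $\psi=0$. The classical risk is $\Phi(1)$, and $V_{\rm floor}=\Phi(1)(1-\Phi(1))$. A convex objective can reduce the variance by a factor of at most $1/(1-\Phi(1))\approx6.3$. The reduction from PPI is unbounded as $\delta\to0$.

**Example 2 (A predicted subgroup).** Take $\ell(t,y)=yt^2/2$ with $y\in\{0,1\}$. This is the quadratic part of least squares within a subgroup whose membership is predicted. Here $\psi=0$ and $\beta=0$, so $V=\mathbb P(Y=1)$. This equals the classical risk, and a convex objective gains nothing.

## 4 The efficiency bound for convex objectives

We now allow a general $\pi$. Call $g\in L^2(Z,F)$ *admissible* if it satisfies two conditions.

- **(C1)** For every $f$ and $y$, the function $t\mapsto\ell'(t,y)-g(t,f)$ is nondecreasing, up to a null set.
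- **(C2)** $\mathbb E[Zg(Z,F)]\ge0$.

Condition (C1) says that each labeled term is convex. Equivalently, $\psi'-g(\cdot,f)$ is nondecreasing. Condition (C2) says that the unlabeled term has nonnegative average curvature.

For a GLM with nonaffine $\psi$ and the PPI++ choice $g=\lambda(\psi'(t)-f)$, condition (C1) is $\lambda\le1$ and condition (C2) is $\lambda\ge0$. Admissibility thus generalizes the restriction $\lambda\in[0,1]$ of [3]. The theorem shows that no convex objective can escape it. The proof is in Appendix A.1.

**Theorem 1.** *Assume (A1)–(A3) and $d/n\to\infty$. Over asymptotically unbiased score estimators, the infimum of the risk is*
$$
V_{\rm eff}=\mathbb E[\operatorname{Var}(\ell'(Z,Y)\mid Z,F)].
$$
*Over those that are also monotone, the infimum is*
$$
V_{\rm cvx}=\min_{g\ \mathrm{admissible}}\mathbb E\big[(\ell'(Z,Y)-g(Z,F))^2\big].
$$
*The second infimum is unchanged if the score must be a subgradient of a convex objective.*

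Let $g_0=\mathbb E[\ell'(Z,Y)\mid Z,F]$. The price of convexity, $V_{\rm cvx}-V_{\rm eff}$, is the squared distance from $g_0$ to the closed convex set of admissible functions. It can dominate the risk even at the true parameter.

**Example 3 (Probit and logistic regression at the true parameter).** Let $X$ be Gaussian and $\ell(t,y)=-\log\Phi(yt)$ with $y=\pm1$. Let $F\in\{-1,0,1\}$ be independent of $X$, with $\mathbb P(F=1)=\mathbb P(F=-1)=p/2$. If $F=\pm1$, set $Y=F$ with probability $1-\delta$, independently of $X$. If $F=0$, the predictor abstains, and $\pi(y\mid t,0)=(1+e^{-yt/\delta})^{-1}$.

The mean of $Z\ell'(Z,Y)$ is a positive constant given $F\ne0$. Given $F=0$, it tends to a negative constant as $\delta\to0$. For small $\delta$ we can therefore choose $p$, bounded away from $0$ and $1$, so that $\mathbb E[Z\ell'(Z,Y)]=0$. Every unit vector $\theta$ then minimizes $L_{P_\theta}$.

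As $\delta\to0$, the label becomes a function of $(Z,F)$, so $V_{\rm eff}\to0$. The calculation in Appendix A.2, restricted to $F\ne0$, gives
$$
V_{\rm cvx}\ge p\operatorname{Var}(\ell_0'(Z,1)),
$$
which stays bounded away from zero. If the same construction is made with the logistic loss, then $g_0=\psi'(Z)-\tfrac12\mathbb E[Y\mid Z,F]$ is admissible, and $V_{\rm cvx}=V_{\rm eff}$.

## 5 Nonnegative weights

A method that serves every loss at once returns a finite signed measure $\hat Q$, and the analyst integrates the loss against it. For PPI++,
$$
\hat Q_\lambda=P_n+\lambda(P^f-P_n^f).
$$
Here $P_n$ is the labeled empirical law, $P^f$ is the law of $(X,f(X))$, and $P_n^f$ is its empirical version.

In this section the covariate law is any atomless distribution, possibly on the real line. Labels and predictions $F=f(X)$ are binary. For $\delta\in(0,1)$, let $\mathcal P_\delta$ contain all laws with this covariate distribution and $P(Y\ne f(X))\le\delta$. Define
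$$
\varepsilon(\hat Q)^2=\sup_{P\in\mathcal P_\delta}\ \sup_{|h|\le1}\mathbb E_P[(\hat Qh-Ph)^2],
\qquad
\nu(\hat Q)=\sup_{P\in\mathcal P_\delta}\mathbb E_P\|\hat Q^-\|,
$$
where $\|\hat Q^-\|$ is the total negative mass. The supremum over $h$ is outside the expectation, so each estimand is judged separately.

**Theorem 2.** *For every $n$ and every $\hat Q$,*
$$
\varepsilon(\hat Q)\ \ge\ \frac{(1-\delta)\,(1-\nu(\hat Q)/\delta)}{\sqrt n+1/\delta}.
$$
*For $\lambda\in[0,1]$, PPI++ satisfies $\nu(\hat Q_\lambda)\le\lambda\delta$ and $n\,\varepsilon(\hat Q_\lambda)^2\le(1-\lambda)^2+4\lambda\delta$. Hence, if $\delta\to0$ and $\delta\sqrt n\to\infty$,*
$$
\inf\{n\,\varepsilon(\hat Q)^2:\ \nu(\hat Q)\le\lambda\delta\}\to(1-\lambda)^2 .
$$

See Appendix A.3 for the proof. At $\lambda=0$, the theorem says that nonnegative weights cannot improve on the worst-case error of the labeled sample alone. This covers imputation, pooled multiple-imputation estimates of means, and nonnegative calibration weights, whenever they are constructed without knowledge of $h$.

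It also covers Bayesian inference. Under any prior, the posterior means of the quantities $Ph$ are integrals against one probability measure. No prior, even one that depends on $f$, $n$, $\delta$, and the covariate law, gives posterior means with the guarantee of PPI.

## 6 A phase transition for least squares

Theorem 2 uses irregular estimands. We now show that the obstruction also occurs for least squares with Gaussian data, and we locate its onset.

Let $X\sim\mathsf N(0,I_d)$, and let $F$ be one of its coordinates. Suppose the prediction error is
$$
e=Y-F=\alpha^\top X+\sigma\xi,\qquad \|\alpha\|^2+\sigma^2\le\delta,
$$
where $\xi\sim\mathsf N(0,1)$ is independent of $X$ and $(\alpha,\sigma)$ is unknown. The second-moment matrix $\Sigma$ of $(X,e)$ determines every least-squares problem in these variables, whether $Y$ is a response or a regressor. A symmetric estimate $\hat\Sigma$ keeps all of these problems convex exactly when $\hat\Sigma\succeq0$. This holds for every dataset with nonnegative weights. Define
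$$
\varepsilon(\hat\Sigma)^2=\sup_{\alpha,\sigma}\ \sup_{\|u\|=\|v\|=1}\frac{\mathbb E[(u^\top(\hat\Sigma-\Sigma)v)^2]}{1+(u^\top v)^2}.
$$
As $\delta\to0$, the classical estimate has $n\varepsilon^2\to1$, while PPI has $n\varepsilon^2=O(\delta)$.

Let $\mu_\gamma$ be the Marchenko–Pastur law with ratio $\gamma$. It has mean $1$, variance $\gamma$, and an atom of mass $(1-1/\gamma)_+$ at zero. With the conventions $0/0=0$ and $c/0=\infty$ for $c>0$, set
$$
\kappa(\gamma)=\frac1\gamma\min\left\{\int(k-1)^2d\mu_\gamma:\ k\ge0,\ \int k\,d\mu_\gamma=1,\ \gamma\int\frac{k(s)}s\,d\mu_\gamma(s)\le1\right\}.
\tag{2}
$$

**Theorem 3.** *If $d/n\to\gamma\in(0,\infty)$, $\delta\to0$, and $\delta\sqrt n\to\infty$, then*
$$
\inf_{\hat\Sigma\succeq0}n\,\varepsilon(\hat\Sigma)^2\to\kappa(\gamma).
$$
*Moreover, $\kappa(\gamma)=0$ if and only if $\gamma\le1/2$, and $1-\gamma^{-2}\le\kappa(\gamma)\le1$ for $\gamma>1$.*

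The proof, which includes an estimator approaching the bound, is in Appendix A.4. At $d=3n$, for example, nonnegative weights remove at most one ninth of the worst-case classical variance. Signed weights remove asymptotically all of it.

## A Proofs

Throughout, $\mathbf X$ is the $n\times d$ matrix of labeled covariates. An unsubscripted matrix norm is the operator norm.

### A.1 Proof of Theorem 1

Let $\mathcal H=L^2(Z,F,Y)$, with inner product $\langle\cdot,\cdot\rangle$, and put $\Gamma=\mathbf X\mathbf X^\top/d$. We use two facts.

First, [19, Theorem 4.6.1] gives
$$
\|\Gamma-I\|\le C\max(z,z^2),\qquad z=(\sqrt n+x)/\sqrt d,
\tag{3}
$$
with probability at least $1-2e^{-x^2}$, for every $x\ge0$. In particular, $\|\Gamma-I\|\to0$ in every $L^p$ when $d/n\to\infty$.

Second, given $(X,F)$, the index $\theta^\top X$ is $\mathsf N(0,\|X\|^2/d)$. Hence $(\theta^\top X,F)$ converges in total variation to $(Z,F)$, and every moment of $\theta^\top X$ is bounded. Expectations of functions of polynomial growth therefore converge.

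#### Lower bound

Let $\hat S$ be monotone and asymptotically unbiased, with $\mathcal R(\hat S)<\sigma^2$. Define
$$
\mathcal K=\big\{R\in\mathcal H:\ \|R\|\le\sigma,\ \ R(\cdot,f,y)\text{ is nondecreasing for all }f,y,\ \ \langle R,Z\rangle\le\langle\ell',Z\rangle\big\}.
$$
Let $\mathcal H_0=\{\chi\in\mathcal H:\mathbb E[\chi\mid Z,F]=0\}$. Let $\mathcal D$ consist of the bounded elements of $\mathcal H_0$ with a bounded continuous $t$-derivative. Projecting smooth compactly supported functions onto $\mathcal H_0$ shows that $\mathcal D$ is dense in $\mathcal H_0$.

**Lemma 1.** *For every $\chi\in\mathcal D$, there is an $R\in\mathcal K$ with $\langle R-\ell',\chi\rangle=0$.*

The lemma implies the lower bound. The set $\mathcal K$ is convex and weakly compact, and so is the projection of $\mathcal K-\ell'$ onto $\mathcal H_0$. If that projection omitted zero, some $\chi\in\mathcal H_0$ would satisfy $\inf_{R\in\mathcal K}\langle R-\ell',\chi\rangle>0$. Since $\mathcal K$ is bounded, we could take $\chi\in\mathcal D$, contradicting the lemma.

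Thus some $R\in\mathcal K$ has the form $\ell'-g(Z,F)$. This $g$ is admissible and $V(g)\le\sigma^2$. Letting $\sigma^2\downarrow\mathcal R(\hat S)$ gives $V_{\rm cvx}\le\mathcal R(\hat S)$.

*Proof of Lemma 1.* Rescale so that $|\chi|\le1$. Choose positive sequences with $r_n\to0$, $\epsilon_n/r_n\to0$, and $b_n/\epsilon_n\to0$. Put $\tau(s)=r_n\tanh(s/r_n)$. Draw $w\sim\mathsf N(0,\epsilon_n^2I_d/d)$ independently of $\theta$. Then draw the data from the law $P_{\theta,w}\in\mathcal N_{r_n}(\theta)$ with label probabilities
$$
\pi(y\mid\theta^\top x,f)\,\big\{1+\tau(w^\top x)\chi(\theta^\top x,f,y)\big\}.
\tag{4}
$$
Expectations below refer to this joint law.

Write $t_i=\theta^\top X_i$, $\hat S=\hat S(\theta)$, and $S=\nabla L_{P_{\theta,w}}(\theta)$. Isotropy gives $\|S\|\le K(1+\|\theta\|)$. Along a subsequence, therefore, $\limsup(n/d)\mathbb E\|\hat S\|^2\le\sigma^2$. By Cauchy–Schwarz, every random $v\in\mathbb R^n$ satisfies
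$$
d^{-1}\big|\mathbb E[\hat S^\top\mathbf X^\top v]\big|\le(\sigma+o(1))\big(n^{-1}\mathbb E[v^\top\Gamma v]\big)^{1/2}.
\tag{5}
$$
Call $v$ *negligible* if $\|v\|/\sqrt n\to0$ in $L^4$. For negligible $v$, the right side of (5) vanishes.

For a function $h(t,f,y)$ of at most linear growth, let $\mathbf h=(h(t_i,F_i,Y_i))_{i\le n}$ and
$$
\Lambda_n(h)=d^{-1}\mathbb E[\hat S^\top\mathbf X^\top\mathbf h].
$$
The two facts above give $n^{-1}\mathbb E[\mathbf h^\top\Gamma\mathbf h]\to\|h\|^2$. Hence $\limsup|\Lambda_n(h)|\le\sigma\|h\|$. A diagonal argument on a countable dense set, followed by the Riesz representation theorem, gives a further subsequence and an $R\in\mathcal H$ with
$$
\|R\|\le\sigma,\qquad \Lambda_n(h)\to\langle R,h\rangle\quad\text{for every such }h.
$$
We verify the other three properties of $R$.

*Step 1: vanishing bias.* The gradient in $w$ of the log-likelihood is $\mathbf X^\top v$, where
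$$
v_i=\frac{\tau'(w^\top X_i)\chi_i}{1+\tau(w^\top X_i)\chi_i},\qquad \chi_i=\chi(t_i,F_i,Y_i).
$$
Since $\epsilon_n/r_n\to0$, we have $\tau'(w^\top X_i)\to1$ boundedly in probability. Thus $v-\boldsymbol\chi$ is negligible.

Given $\theta$, the covariates, and the predictions, the expectation over labels is a finite sum with weights that are smooth in $w$. Gaussian integration by parts in $w$ gives
$$
\epsilon_n^{-2}\,\mathbb E[w^\top(\hat S-S)]=d^{-1}\mathbb E[\hat S^\top\mathbf X^\top v]-d^{-1}\mathbb E[\operatorname{div}_wS].
$$
Conditioning on $(\theta,w)$ bounds the absolute value of the left side by $b_n/\epsilon_n\to0$. The first term on the right tends to $\langle R,\chi\rangle$. By (4),
$$
d^{-1}\mathbb E[\operatorname{div}_wS]=\mathbb E\Big[\frac{\|X_1\|^2}d\,\tau'(w^\top X_1)\sum_y\pi(y\mid t_1,F_1)\chi(t_1,F_1,y)\ell'(t_1,y)\Big]\to\langle\ell',\chi\rangle .
$$
Hence $\langle R-\ell',\chi\rangle=0$.

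*Step 2: monotonicity along each observation.* Let $a(t,f,y)\ge0$ be continuously differentiable and compactly supported in $t$. Write $a_i$, $a_i'$, and $\zeta_i$ for values at $(t_i,F_i,Y_i)$. Let $p(\theta)$ be the conditional density of $\theta$ given $w$ and the data. Then
$$
\nabla\log p=-d\,\theta+\mathbf X^\top\tilde\zeta,\qquad \max_i|\tilde\zeta_i-\zeta_i|\le Cr_n .
$$
On each line parallel to $X_i$, the function $X_i^\top\hat S$ is nondecreasing, and $a_ip$ is nonnegative with compact support. Integrating by parts on each line gives
$$
\int(X_i^\top\hat S)\,X_i^\top\nabla(a_ip)\,d\theta\le0.
$$
Fubini's theorem applies because $\hat S$ is square integrable. Summing over $i$ and averaging, we obtain $\mathbb E[\hat S^\top\mathbf X^\top v]\ge0$, where now
$$
v_i=a_it_i-a_i'\Gamma_{ii}-a_i(\Gamma\tilde\zeta)_i .
$$
Put $h=at-a'-a\zeta$. Then
$$
\|v-\mathbf h\|\le C\Big\{\Big(\sum_i(\Gamma_{ii}-1)^2\Big)^{1/2}+\|\Gamma-I\|\,\|\boldsymbol\zeta\|+r_n\sqrt n\,\|\Gamma\|\Big\},
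\tag{6}
$$
so $v-\mathbf h$ is negligible and $\langle R,h\rangle\ge0$.

With $\phi$ the standard normal density, $h=-(a\pi\phi)'/(\pi\phi)$. For each $(f,y)$, the product $a\pi\phi$ can be any nonnegative compactly supported $C^1$ function. Thus $R(\cdot,f,y)$ has a nonnegative distributional derivative and is nondecreasing.

*Step 3: monotonicity orthogonal to the observations.* Let $\Pi$ project onto the span of $X_1,\dots,X_n$. The reflection $\theta\mapsto\tilde\theta=2\Pi\theta-\theta$ preserves $p$. Monotonicity gives
$$
(\hat S(\theta)-\hat S(\tilde\theta))^\top(I-\Pi)\theta\ge0 .
$$
Taking expectations yields $\mathbb E[\hat S^\top\theta]\ge\mathbb E[\hat S^\top\Pi\theta]$.

The left side equals $\mathbb E[t_1\ell'(t_1,Y_1)]+O(b_n)$, which tends to $\langle\ell',Z\rangle$. For the right side, note that
$$
\|\Pi\theta-\mathbf X^\top\mathbf X\theta/d\|\le\|\Gamma-I\|\,\|\Pi\theta\|.
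$$
Because $\theta$ is independent of $\mathbf X$, this bound has second moment $o(n/d)$. Since $\mathbb E\|\hat S\|^2=O(d/n)$, we get $\mathbb E[\hat S^\top\Pi\theta]=\Lambda_n(t)+o(1)\to\langle R,Z\rangle$. Hence $R\in\mathcal K$. ∎

If $\hat S$ is not assumed monotone, omit Steps 2 and 3 and let $\mathcal K$ be the ball of radius $\sigma$. The same argument gives $\mathcal R(\hat S)\ge\inf_gV(g)=V_{\rm eff}$.

#### Upper bound

For $g$ of at most linear growth, the score (1) is unbiased, and
$$
\frac nd\,\mathbb E_P\|\hat S_g-\nabla L_P\|^2=\mathbb E_P\Big[\frac{\|X\|^2}d(\ell'-g)^2\Big]-\frac1d\big\|\mathbb E_P[X(\ell'-g)]\big\|^2 .
$$
The last term is $O((1+\|\theta\|^2)/d)$. The first is within a factor $1\pm r$ of its value under $P_\theta$. Hence $\mathcal R(\hat S_g)=V(g)$, and $g_0$ attains $V_{\rm eff}$.

Now let $g=\psi'-q$ be admissible, so that $q(\cdot,f)$ is nondecreasing. Let $q_M$ be $q$ clipped to $[-M,M]$. Both $q_M$ and $q-q_M$ are nondecreasing, so $\mathbb E[Zq_M]\le\mathbb E[Zq]$. Thus $\psi'-q_M$ is admissible, has at most linear growth, and converges to $g$ in $L^2$. It suffices to treat admissible $g$ of at most linear growth.

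**Lemma 2.** *Let $g$ have at most linear growth. Put $m_g(\theta)=\mathbb E[Xg(\theta^\top X,F)]$, $\bar m_g=\mathbb E_\theta m_g(\theta)$, and $c_g=\mathbb E[Zg(Z,F)]$. Then*
$$
\mathbb E_\theta\|m_g(\theta)-\bar m_g-c_g\theta\|^2\to0.
$$

*Proof.* First let $g$ be smooth and compactly supported. The Jacobian of $m_g$ is $c(\theta)I+B(\theta)$, where
$$
c(\theta)=\mathbb E[g'(\theta^\top X,F)],\qquad B(\theta)=\mathbb E[(XX^\top-I)g'(\theta^\top X,F)].
$$
Condition (A2) gives $\operatorname{Var}(X^\top AX)\le C\|A\|_{\rm F}^2$, so $\|B(\theta)\|_{\rm F}\le C$ by duality. The function $c(\theta)$ is $C$-Lipschitz, so its variance is $O(1/d)$. Its mean tends to $\mathbb E[g'(Z,F)]=c_g$. The Gaussian Poincaré inequality bounds the quantity in the lemma by
$$
d^{-1}\mathbb E_\theta\|(c(\theta)-c_g)I+B(\theta)\|_{\rm F}^2\to0 .
$$
For general $g$, approximate it in $L^2$ by a smooth compactly supported $\tilde g$. Isotropy gives $\limsup\mathbb E_\theta\|m_g-m_{\tilde g}\|^2\le\|g-\tilde g\|^2$, and $|c_g-c_{\tilde g}|\le\|g-\tilde g\|$. The claim follows. ∎

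Let $G(\cdot,f)$ be an antiderivative of $g(\cdot,f)$. By (C1) and (C2), the objective
$$
\hat L(\theta)=\mathbb E_n[\ell(\theta^\top X,Y)-G(\theta^\top X,F)]+\bar m_g^\top\theta+\tfrac12c_g\|\theta\|^2
$$
is convex. Its score differs from (1) by the deterministic quantity in Lemma 2. It is therefore asymptotically unbiased and has risk $V(g)$. This completes the proof of Theorem 1. ∎

### A.2 Proof of Corollary 1

Here $Z$ is independent of $(F,Y)$. Let $g=\psi'-q$ satisfy (C1), and put $\bar q(f)=\mathbb E[q(Z,f)]$. Then
$$
V(g)=\mathbb E\big[(\ell_0'(Z,Y)-\beta(Y)+q(Z,F)-\bar q(F))^2\big]+\mathbb E\big[(\beta(Y)+\bar q(F))^2\big].
$$
Two nondecreasing functions of $Z$ have nonnegative covariance, so the first term is at least $V_{\rm floor}$. The second is at least $\mathbb E[\operatorname{Var}(\beta(Y)\mid F)]$. Both bounds are attained by $q=-\mathbb E[\beta(Y)\mid F]$. This choice also satisfies (C2) and gives the score of Algorithm 1. This proves part 1.

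For part 2, repeat the lower-bound proof without Step 3, and drop the corresponding constraint from $\mathcal K$. We now have
$$
\limsup\big((n/d)\mathbb E\|\hat S\|^2\big)^{1/2}\le\sigma+C\sqrt\eta .
$$
By (3), $\|\Gamma\|\le1+C\sqrt\eta+o(1)$ with probability tending to one, and its moments are bounded. We may therefore use the radius $(1+C\sqrt\eta)(\sigma+C\sqrt\eta)$ in $\mathcal K$.

Step 1 is unchanged. So is Step 2, because $\zeta=0$ removes the middle term of (6). We obtain a $g$ satisfying (C1) with
$$
\sqrt{V(g)}\le(1+C\sqrt\eta)(\sigma+C\sqrt\eta).
$$
The bound $V(g)\ge V$ used only (C1). Since $V\le V(0)\le C$, part 2 follows.

Finally, every label has positive probability. Thus $V_{\rm floor}=0$ exactly when each $\ell_0(\cdot,y)$ is affine, which proves part 3. ∎

### A.3 Proof of Theorem 2

We may assume that $\varepsilon=\varepsilon(\hat Q)$ and $\nu=\nu(\hat Q)$ are finite. The expected total variation of $\hat Q$ is then at most $1+\varepsilon+2\nu$.

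Partition the covariate space into $M$ cells of equal probability. Let $B$ be the union of $\lfloor\delta M\rfloor$ cells chosen uniformly at random. Set $Y=1-f(X)$ on $B$ and $Y=f(X)$ elsewhere. Every resulting law lies in $\mathcal P_\delta$. We average over $B$ and let $M\to\infty$ with $n$ fixed.

Let $q_j$ be the mass that $\hat Q$ gives to $\{(x,f(x)):x\in\text{cell }j\}$. Let $W$, $A$, and $U$ be the sums of $q_j$ over observed cells in $B$, observed cells outside $B$, and unobserved cells, respectively. Given the data, each unobserved cell lies in $B$ with probability $\delta+O(n/M)$.

Apply the error bound to the functions $\mathbf 1\{x\in B,\,y=f(x)\}$ and $\mathbf 1\{x\notin B,\,y=f(x)\}$. Their true means are $0$ and $1-\delta+o(1)$, so
$$
\mathbb EW+\delta\,\mathbb EU\le\varepsilon+o(1),\qquad
\mathbb EA+(1-\delta)\mathbb EU\ge1-\delta-\varepsilon-o(1).
$$
Since $\mathbb EW\ge-\nu$, eliminating $\mathbb EU$ gives
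$$
\mathbb EA\ge(1-\delta)(1-\nu/\delta)-\varepsilon/\delta-o(1).
\tag{7}
$$

Next take $h(x,y)=\sum_js_j\mathbf 1\{x\in\text{cell }j,\ y=f(x)\}$ and average over independent signs $s_j$. This gives $\mathbb E\sum_j(q_j-p_j)^2\le\varepsilon^2$, where $p_j\in\{0,1/M\}$ is the true mass. At most $n$ cells are observed, so Cauchy–Schwarz gives $\mathbb EA\le\sqrt n\,\varepsilon+n/M$. Combining this with (7) proves the lower bound.

For $\lambda\in[0,1]$, only mispredicted observations contribute negative mass to $\hat Q_\lambda$, and each contributes at most $\lambda/n$. Hence $\nu(\hat Q_\lambda)\le\lambda\delta$. The estimate $\hat Q_\lambda h$ is unbiased, and $n$ times its variance is at most
$$
\mathbb E\big[(h(X,Y)-\lambda h(X,f(X)))^2\big]\le(1-\delta)(1-\lambda)^2+\delta(1+\lambda)^2=(1-\lambda)^2+4\lambda\delta .
$$
∎

### A.4 Proof of Theorem 3

Let $\mathbf S=\mathbf X^\top\mathbf X/n$. By the Marchenko–Pastur theorem [4, Chapter 3], its empirical spectral law converges weakly in probability to $\mu_\gamma$. The upper edge of $\mu_\gamma$ is $(1+\sqrt\gamma)^2$. For $\gamma<1$, its first two inverse moments are $(1-\gamma)^{-1}$ and $(1-\gamma)^{-3}$.

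#### Lower bound

Consider a subsequence on which $n\varepsilon^2\to v<\infty$, where $\varepsilon=\varepsilon(\hat\Sigma)$. Replace $\hat\Sigma$ by zero whenever its trace exceeds $n^3$. Under every allowed parameter this event has probability $O(n^{-4})$, so $n\varepsilon^2$ increases by at most $o(1)$.

Fix $a\in(0,1]$. Set $\sigma^2=a\delta/4$ and draw $\alpha\sim\mathsf N(0,\delta I_d/(4d))$. The constraint $\|\alpha\|^2+\sigma^2\le\delta$ fails with probability $e^{-\Omega(d)}$. Because of the truncation, this event contributes negligibly to every expectation below.

Let $G\succeq0$ be the upper-left $d\times d$ block of $\hat\Sigma$. Applying the error bound to its entries gives
$$
d^{-1}\mathbb E\operatorname{tr}G\to1,\qquad \limsup d^{-1}\mathbb E\|G-I\|_{\rm F}^2\le\gamma v.
\tag{8}
$$
Now take $u=(-\alpha,1)$, for which $u^\top\Sigma u=\sigma^2$. Since $\delta\sqrt n\to\infty$,
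$$
\mathbb E[u^\top\hat\Sigma u]\le\sigma^2+O(n^{-1/2})=\sigma^2(1+o(1)).
$$
On the other hand, $\hat\Sigma\succeq0$ implies
$$
\mathbb E[u^\top\hat\Sigma u\mid\text{data}]\ge\operatorname{tr}\big(G\operatorname{Cov}(\alpha\mid\text{data})\big)=\frac{\sigma^2}n\operatorname{tr}\Big(G\big(\mathbf S+\tfrac{ad}nI\big)^{-1}\Big).
\tag{9}
$$

Let $(s_i,z_i)$ be the eigenpairs of $\mathbf S$, and define the nonnegative measures
$$
\omega_n=\mathbb E\Big[\frac1d\sum_i(z_i^\top Gz_i)\,\delta_{s_i}\Big],\qquad \bar\mu_n=\mathbb E\Big[\frac1d\sum_i\delta_{s_i}\Big].
$$
For every bounded $\varphi$, (8) and Cauchy–Schwarz give
$$
\Big|\int\varphi\,d(\omega_n-\bar\mu_n)\Big|\le(\sqrt{\gamma v}+o(1))\,\|\varphi\|_{L^2(\bar\mu_n)} .
$$
Thus $\omega_n$ is tight. Any subsequential limit is a probability measure $k_a\mu_\gamma$ with $\int(k_a-1)^2d\mu_\gamma\le\gamma v$. By (9),
$$
\gamma\int\frac{k_a(s)}{s+a\gamma}\,d\mu_\gamma(s)\le1 .
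$$
Let $k$ be a weak $L^2$ limit point of $k_a$ as $a\downarrow0$. Then $k$ satisfies the last inequality for every fixed $a>0$. By monotone convergence it is feasible in (2). Hence $v\ge\kappa(\gamma)$.

#### Upper bound

A density concentrated near the upper edge of $\mu_\gamma$ satisfies the last constraint in (2) strictly, because $(1+\sqrt\gamma)^2>\gamma$. Mix an optimizer of (2) with a small multiple of this density, then truncate, smooth, and renormalize. This gives feasible functions $k$ with objective arbitrarily close to $\kappa(\gamma)$ that are continuous, compactly supported in $(0,\infty)$, and satisfy $\gamma\int(k/s)\,d\mu_\gamma<1$.

Fix such a $k$, let $\mathbf e$ be the vector of labeled prediction errors, and put
$$
G=\frac{d\,k(\mathbf S)}{\operatorname{tr}k(\mathbf S)},\qquad \hat\alpha=\mathbf S^+\mathbf X^\top\mathbf e/n.
$$
Let $\mathcal E$ be the event that $\operatorname{tr}k(\mathbf S)\ge d/2$ and $\operatorname{tr}(G\mathbf S^+)\le n$. It depends only on the eigenvalues, and its probability tends to one. On $\mathcal E$, use
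$$
\hat\Sigma=\begin{pmatrix}G&G\hat\alpha\\ \hat\alpha^\top G&\max\{\hat\alpha^\top G\hat\alpha,\ \|\mathbf e\|^2/n\}\end{pmatrix}\succeq0 .
$$
Off $\mathcal E$, use the classical estimate. Its errors have fourth moments $O(n^{-2})$, so this event contributes $o(1/n)$ to the risk. We bound the three blocks on $\mathcal E$.

Given the eigenvalues, the eigenvectors of $\mathbf S$ are Haar distributed, and $G-I$ is traceless. Therefore, for $u,v\in\mathbb R^d$,
$$
\mathbb E\big[(u^\top(G-I)v)^2\mid\text{eigenvalues}\big]=\frac{\|G-I\|_{\rm F}^2}{(d-1)(d+2)}\Big\{\|u\|^2\|v\|^2+\big(1-\tfrac2d\big)(u^\top v)^2\Big\}.
\tag{10}
$$
The quantity $\|u\|^2\|v\|^2+(u^\top v)^2=\tfrac12\|uv^\top+vu^\top\|_{\rm F}^2$ can only decrease when a coordinate is deleted. The upper-left block thus contributes at most $\gamma^{-1}\int(k-1)^2d\mu_\gamma+o(1)$ to $n\varepsilon^2$.

Since $k(0)=0$,
$$
G\hat\alpha-\alpha=(G-I)\alpha+\sigma G\mathbf S^+\mathbf X^\top\boldsymbol\xi/n .
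$$
By (10) and the boundedness of $k(s)^2/s$, this vector has mean square $O(\delta/n)$ in every direction.

For the corner entry, $\|\mathbf e\|^2/n$ has $L^2$ error $O(\delta/\sqrt n)$. Also,
$$
\hat\alpha^\top G\hat\alpha=\alpha^\top G\alpha+2\sigma\alpha^\top G\mathbf S^+\mathbf X^\top\boldsymbol\xi/n+\sigma^2\boldsymbol\xi^\top M\boldsymbol\xi,
\qquad M=\mathbf X\mathbf S^+G\mathbf S^+\mathbf X^\top/n^2 .
$$
Here $\operatorname{tr}M=\operatorname{tr}(G\mathbf S^+)/n\le1$ and $\|M\|_{\rm F}^2=O(1/n)$. The positive part of $\hat\alpha^\top G\hat\alpha-\|\alpha\|^2-\sigma^2$ is therefore $O(\delta/\sqrt n)$ in $L^2$, and so is the error of the maximum.

As $\delta\to0$, only the upper-left block contributes to the limit. Optimizing over $k$ proves the upper bound.

#### Properties of $\kappa$

The feasible set in (2) is closed in $L^2(\mu_\gamma)$ by Fatou's lemma. Hence $\kappa(\gamma)=0$ exactly when $k\equiv1$ is feasible. The quantity $\gamma\int s^{-1}d\mu_\gamma$ equals $\gamma/(1-\gamma)$ for $\gamma<1$ and is infinite otherwise. This gives the threshold $\gamma=1/2$. The feasible choice $k(s)=s$ gives $\kappa(\gamma)\le1$.

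For $\gamma>1$, let $s$ follow $\mu_\gamma$ conditioned on being positive. Then $s/\gamma\sim\mu_{1/\gamma}$, so
$$
\mathbb E[1/s]=(\gamma-1)^{-1},\qquad \operatorname{Var}(1/s)=(\gamma-1)^{-3}.
$$
Feasibility requires $k(0)=0$, $\mathbb E[k(s)]=\gamma$, and $\mathbb E[k(s)/s]\le1$. Thus $\operatorname{Cov}(k(s),1/s)\le-(\gamma-1)^{-1}$, and Cauchy–Schwarz gives $\operatorname{Var}(k(s))\ge\gamma-1$. Therefore
$$
\kappa(\gamma)\ge\frac1\gamma\Big(\frac{\gamma^2+\gamma-1}\gamma-1\Big)=1-\gamma^{-2}.
$$
∎
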